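# Beyond the Affine Residual: Sharp Rates for Shared Scenario Supports in Contextual Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shared support is a fixed set of scenarios whose probabilities change with the context. You et al. (2026) show that if scenario gradients are affine in $r$ features up to a residual $a$, then $r+1$ shared scenarios reproduce the Karush–Kuhn–Tucker (KKT) condition up to $2a$ plus a probability-model error. For Lipschitz gradients, we remove this error floor and determine the best worst-case accuracy as a function of the support size $K$, up to constant factors. For arbitrary conditional distributions, the error remains of order $a$ until $K$ reaches an explicit threshold and then decays polynomially. For distributions with bounded likelihood ratios, it is smaller by a factor of nearly $K$. In particular, take $d\ge2$ decision variables, a loss that does not involve the context, and no affine structure. The optimal excess risks in the two settings are then $\Theta(K^{-2/(d-1)})$ and $\Theta(K^{-2d/(d-1)})$. Each decision uses at most $d+1$ scenarios, and the lower bounds also apply to freely generated scenarios.

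## 1. Introduction

Many operations solve the same stochastic program repeatedly as conditions change. A retailer, for instance, reorders after observing current sales signals. It is convenient to keep one list of demand scenarios and let the signals determine only their probabilities, as in the integrated learning method of Qi et al. (2026). The length of this list limits the decisions that the model can produce, however well it is trained.

The KKT Atlas of You et al. (2026) gives a guarantee for very short lists. Suppose that, on a region of contexts called a chart, the gradient of the loss is within $a$ of an affine function of $r$ features of the uncertainty. Their Theorem 2 places $r+1$ scenarios at the vertices of a simplex enclosing the conditional feature means. The gradient error is at most $2a$ plus a term for the affine-softmax probability model. The theorem also shows that fewer scenarios cannot match a full-dimensional set of feature means.

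For a nonlinear loss, however, $a$ can be as large as the gradient itself, and it need not shrink with the chart. That theorem does not say whether more scenarios remove the residual, or how many are needed. Its minimality statement also concerns feature means rather than decisions. We settle these questions for losses with Lipschitz gradients.

**Contributions.**

(i) *We replace the residual floor by a rate that tends to zero.* Our bound has the order of the earlier one at $K=r+1$, covers every larger $K$, and applies without affine structure. It allows convex constraints and context-dependent costs. As in the earlier result, only the population objective needs curvature, and only locally.

(ii) *We prove matching lower bounds for decisions and risk.* The bounds agree up to constants jointly in $K$ and $a$, with and without bounded likelihood ratios. This includes the logarithmic factor that appears in the second setting.

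(iii) *We relate the rates to the Atlas model.* Affine-softmax probabilities attain the KKT rates on the same distinct scenarios. Adding sampled realizations to an enclosing simplex gives a bound with explicit constants. We also show that matching gradients on a fixed neighborhood, the criterion used by You et al., cannot attain these rates.

Section 2 discusses earlier work, and Section 3 states the model. Section 4 describes the support, Section 5 gives the guarantees, and Section 6 concludes. All proofs are in the e-companion.

## 2. Related Literature

We review scenario models in Section 2.1 and the geometric results behind our construction in Section 2.2.

### 2.1. Scenario reduction and generation

Distribution-based reduction approximates one distribution in a probability metric (Dupačová et al. 2003, Rujeerapaiboon et al. 2022). For a density on $\mathbb R^{d_\xi}$, the Wasserstein error with $K$ scenarios has order $K^{-1/d_\xi}$; see Pflug and Pichler (2026). Our rates do not involve $d_\xi$ and need no continuity in the uncertain parameter. Homem-de-Mello et al. (2026) recover optimal decisions with one scenario in a class of two-stage programs, but that scenario changes with the context. To our knowledge, Theorem 2 of You et al. (2026) is the closest result for supports shared across contexts.

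### 2.2. Positive quadrature and data selection

For one objective, Carathéodory's theorem gives $d+1$ weighted scenarios with the same minimizer; see Hanneke et al. (2025). For a context-free loss, repeating this on a net of decisions gives decision error $O(K^{-1/d})$. We improve this exponent in both of our settings. For the special loss $\|z-\xi\|^2$, the problem is polytope approximation, whose rate is $K^{-2/(d-1)}$ (Bronshtein and Ivanov 1975). Our lower bound shows that general smooth losses attain only half that exponent in decision error.

Hayakawa et al. (2023) relate random convex hulls to halfspace probabilities. Hayakawa (2026) shows that the hull of $K$ independent copies of a bounded vector comes within $O(d/K)$ of its mean. These results concern one random vector, whereas our gradient vector changes with the optimal decision. Under bounded likelihood ratios, a selected support serves all contexts with an error smaller in order than $1/K$.

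We borrow several techniques. Optimal decisions are parameterized as in Minty (1962) and grouped as in a Whitney decomposition. We use a cross-polytope selection familiar from quantitative Steinitz theorems (see Ivanov 2024), and Auerbach's maximal-determinant basis. Sampling followed by local repair comes from Chazelle and Friedman (1990) and Clarkson and Varadarajan (2007). Exploiting a small union of ranges follows work on small $\varepsilon$-nets (Kupavskii and Zhivotovskiy 2020). The lower bound combines standard bump functions with a set-cover construction.

## 3. Problem Setting and Preliminaries

Section 3.1 formulates the problem, and Section 3.2 defines the errors. Vector norms are Euclidean.

### 3.1. Contextual stochastic program

Let $\mathcal X$ be one chart or the whole context space. A context $x$ determines a distribution $P_x$ on the uncertainty space $\Xi$, with expectation $\mathbb E_x$. It may also enter the loss directly, through a parameter $\theta_x\in\mathbb R^q$. One can always take $\theta_x=x$, and $q=0$ in all four applications of You et al. The population problem is
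$$
\min_{z\in\mathcal Z}\;R_x(z):=\mathbb E_x\,\ell(z,\xi;\theta_x).
$$
The loss $\ell$ includes any deterministic cost and regularizer, and $\phi:=\nabla_z\ell$. A *support* is a nonempty finite set $S\subseteq\Xi$. Probabilities $p$ on $S$ define $\widehat R_{x,p}(z):=\sum_{\xi\in S}p_\xi\,\ell(z,\xi;\theta_x)$. All functions of $\xi$ are measurable.

**Assumption 1 (Convexity and local curvature).** The set $\mathcal Z\subseteq\mathbb R^d$ is nonempty, closed, and convex. Each $\ell(\cdot,\xi;\theta_x)$ is convex and differentiable near $\mathcal Z$. Each $R_x$ is finite, with $\nabla R_x=\mathbb E_x\phi$. Each $\widehat R_{x,p}$ has a unique minimizer $\widehat z_{x,p}$ on $\mathcal Z$. Each $R_x$ has a minimizer $z_x$ and is $\eta$-strongly convex on $\mathcal B_x:=\{z\in\mathcal Z:\|z-z_x\|\le r_{\rm loc}\}$, where $\eta,r_{\rm loc}\in(0,1]$.

**Assumption 2 (Smoothness).** Let $\mathcal Z_0:=\bigcup_x\mathcal B_x$. For all $x,x'\in\mathcal X$, $z,z'\in\mathcal Z_0$, and $\xi\in\Xi$, the vectors $z_x$, $\theta_x$, and $\phi(z,\xi;\theta_x)$ have norm at most one, and
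$$
\|\phi(z,\xi;\theta_x)-\phi(z',\xi;\theta_{x'})\|\le\|z-z'\|+\|\theta_x-\theta_{x'}\|.
$$

**Assumption 3 (Affine gradients with residual $a$).** Let $1\le r\le d$ and $0<a\le1$. There are features $u:\Xi\to\mathbb R^r$ with $\|u\|\le1$, vectors $\beta(z,x)$, and matrices $H(z,x)$ of operator norm at most one such that
$$
\|\phi(z,\xi;\theta_x)-\beta(z,x)-H(z,x)u(\xi)\|\le a\qquad(z\in\mathcal Z_0,\ \xi\in\Xi,\ x\in\mathcal X).
$$
There is a support $S^\circ$ with $|S^\circ|\le r+1$ such that $\operatorname{conv}u(S^\circ)$ contains every $\mu_x:=\mathbb E_xu$.

The unit bounds are a choice of scale. **With $a=1$, Assumption 3 imposes no restriction**, since we may take $r=1$ and $\beta=H=u=0$.

Assumption 1 restates Assumptions 1 and 2 of You et al. Assumption 3 is their affine model, with $r=d_b^\star$, $a=\varepsilon_b^{\rm aff}$, $\Xi$ their coordinate ball, and $S^\circ$ their simplex. We add Assumption 2, and we take that ball to be bounded and to contain the realizations. Their conditions on the cross-covariance matrix are not needed here.

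**Definition 1 (Overlap).** The distributions *$\Lambda$-overlap* if $P_x\le\Lambda P_{x'}$ for all $x,x'\in\mathcal X$.

The three synthetic applications of You et al. put positive, continuous probabilities on one finite set. They therefore overlap on every bounded chart.

### 3.2. Scenario gradients and optimality

The vector $\nu_x:=-\nabla R_x(z_x)$ lies in the normal cone of $\mathcal Z$ at $z_x$. Define
$$
F_x(\xi):=\phi(z_x,\xi;\theta_x)+\nu_x,\qquad\text{so that}\quad\mathbb E_xF_x=0 .
$$
We measure the KKT error, the decision error, and the square root of the excess risk:
$$
e_x^{\rm KKT}(p):=\Big\|\sum_{\xi\in S}p_\xi F_x(\xi)\Big\|,\qquad
e_x^{\rm dec}(p):=\|\widehat z_{x,p}-z_x\|,\qquad
e_x^{\rm risk}(p):=\big(R_x(\widehat z_{x,p})-R_x(z_x)\big)^{1/2}.
\tag{1}
$$
A support is *exact at $x$* if $0\in\operatorname{conv}F_x(S)$. Some $p$ then makes $z_x$ satisfy the optimality condition for $\widehat R_{x,p}$, so all three errors vanish.

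## 4. Construction of the Shared Support

The construction separates contexts whose decisions can be reproduced exactly from a thin set of remaining contexts.

### 4.1. Depth of a context

Define the *depth*
$$
h(x):=\min_{\|v\|=1}\ \sup_{x'\in\mathcal X}\ \langle v,\mathbb E_{x'}F_x\rangle\ \ge0 .
$$
A context is deep when switching to other conditional distributions can push the gradient at $z_x$ in every direction. To compare contexts, set
$$
\eta_0:=\eta r_{\rm loc}/2,\qquad w_x:=z_x+\eta_0\nu_x,\qquad y_x:=(w_x,\theta_x)\in\mathbb R^{d+q}.
$$
The *diameter* of a set of contexts means the diameter of its points $y_x$.

A bounded number of scenarios is exact at all contexts within distance of order $h(x)$ from $x$. Curvature, in turn, confines the shallow contexts to a set whose covering numbers are those of a hypersurface (Lemma EC.2). This saves one dimension.

### 4.2. Layers of scenarios

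The support has three layers, controlled by a scale $\delta\le a$.

*Step 1.* Take $S^\circ$, which is exact at every context of depth at least $2a$.

*Step 2.* If the budget permits, consider $t=a,a/2,\ldots$ down to order $\delta$. Group the contexts of depth about $t$ into sets of diameter about $t$. Add a bounded number of scenarios for each group to make it exact.

*Step 3.* Add a bounded number of scenarios for each remaining group, which gives error $O(\delta)$. Under overlap, also draw one random sample for all groups and repair it where it fails. This gives an error much smaller than $\delta$. If the budget does not permit Step 2, the affine model replaces the groupwise additions.

## 5. Theoretical Guarantees

Section 5.1 states the sharp rates. Section 5.2 explains the choice of error criterion, and Section 5.3 treats softmax probabilities and sampled supports.

### 5.1. Sharp rates for shared supports

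Assume throughout that $m:=d+q-1\ge1$. Define
$$
N:=a^{-(\min\{r,d-1\}+q)},\qquad
\delta_K:=a\min\{1,(N/K)^{1/m}\},
$$
and
$$
\varepsilon_K:=
\begin{cases}
\delta_K&\text{in the general setting},\\[2pt]
\delta_K\min\Big\{1,\dfrac{\log_2(2+N/K)}{K}\Big\}&\text{in the overlap setting}.
\end{cases}
\tag{2}
$$
The general setting consists of all problems satisfying Assumptions 1–3. The overlap setting also requires $\Lambda$-overlap for a fixed $\Lambda>1$. Positive constants $c,C$ depend only on $d,q,\eta,r_{\rm loc}$ and, under overlap, on $\Lambda$.

**Theorem 1 (Sufficiency and minimality at every support size).** *The following hold in each setting.*

*(i) Let $K\ge r+1$ and $C\varepsilon_K\le1$. Every problem has a support $S$ with $|S|\le K$ such that, at every context, some probabilities on $S$ with at most $d+1$ nonzero entries make all three errors in Eq. (1) at most $C\varepsilon_K$.*

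*(ii) Let $\eta\le1/8$ and $K\ge r+1$. There is a problem, with $\Xi$ a box and $\ell$ infinitely differentiable, that has the following property. For every support of at most $K$ points of $\Xi$, there is a context at which all three errors are at least $c\varepsilon_K$, whatever the probabilities. For $1\le K\le r$, the same holds with $c$ in place of $c\varepsilon_K$.*

*Proof.* See Sections EC.1.5 and EC.1.6 of the e-companion. ∎

The condition $C\varepsilon_K\le1$ keeps the decision within the region of curvature, as does the corresponding condition in the risk bounds of You et al. Table 1 lists the regimes. The excess risk is the square of each entry.

**Table 1.** Order of the optimal worst-case error.

| Support size | General setting | Overlap setting |
|---|---|---|
| $K\le r$ | at least a constant | at least a constant |
| $r+1\le K\le N$ | $a$ | $a\min\{1,\log_2(2+N/K)/K\}$ |
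| $K\ge\max\{r+1,N\}$ | $a(N/K)^{1/m}$ | $a(N/K)^{1/m}/K$ |

Theorem 2 of You et al. corresponds to the upper bound at $K=r+1$. In the general setting, their simplex is optimal up to a constant among all supports of size at most $N$. Under overlap, improvement already begins at $K$ of order $\log N$.

Taking $a=1$ removes the affine hypothesis. The decision errors in the two settings become
$$
\Theta\big(K^{-1/(d+q-1)}\big)\qquad\text{and}\qquad\Theta\big(K^{-1-1/(d+q-1)}\big).
$$
Neither rate requires continuity of $x\mapsto P_x$. Neither depends on the dimension of $\xi$, or on the dimension of $x$ except through $q$.

### 5.2. Uniform gradient matching

You et al. bound the gradient error on a fixed neighborhood of the optimal decisions and then deduce decision bounds. That route cannot give Theorem 1.

**Proposition 1 (Cost of uniform matching).** *Let $q=0$, $\eta\le1/8$, and $K\ge1$. Consider*
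$$
\inf_{|S|\le K}\ \sup_x\ \inf_p\ \sup_{z\in\mathcal B_x}\|\nabla\widehat R_{x,p}(z)-\nabla R_x(z)\|.
$$
*This quantity can be at least $c\,\delta_{\lceil8\ln(2K)\rceil}$ in the general setting. It can be at least $c\,\delta_K/\sqrt K$ with a single context, and hence under overlap.*

*Proof.* See Section EC.1.7 of the e-companion. ∎

Thus uniform matching can require exponentially more scenarios than accurate decisions do.

### 5.3. Softmax probabilities and sampled supports

Theorem 1 allows unrestricted probabilities. The next result removes the softmax approximation term by letting several logits refer to one scenario. Copies are merged before solving, so the stochastic program still has at most $K$ scenarios. The number of logits is not bounded by $K$.

**Corollary 1 (Affine-softmax probabilities).** *In Theorem 1(i), suppose $\mathcal X\subset\mathbb R^{d_x}$ is compact and $(z_x,\nu_x,\theta_x)$ is continuous in $x$. Then an affine-softmax model on a finite list of elements of $S$ has KKT error at most $2C\varepsilon_K$ at every context.*

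*Proof.* See Section EC.1.8 of the e-companion. ∎

The support in Theorem 1 uses the population model, and the constant from our proof grows rapidly with the dimension. The halfspace argument of Hayakawa et al. (2023) gives a simpler support with explicit constants.

**Proposition 2 (Simplex plus sampled realizations).** *Suppose Assumptions 1–3 hold, $\operatorname{conv}u(S^\circ)\supseteq u(\Xi)$, and $P_x\le\Lambda P$ for all $x$ and some distribution $P$. Let $0<\varepsilon\le a$ and $\alpha\in(0,1)$. Add to $S^\circ$*
$$
n\ge\frac{5\Lambda a}{\varepsilon}\Big\{(3d+q)\ln\frac{41}{\varepsilon}+\ln\frac2\alpha\Big\}
$$
*independent draws from $P$. With probability at least $1-\alpha$, we have $\min_pe_x^{\rm KKT}(p)\le\varepsilon$ for all $x$. On the same event, the support is exact at every $x$ with $\min_{\|v\|=1}\mathbb E_x|\langle v,F_x\rangle|\ge2\varepsilon$.*

*Proof.* See Section EC.1.9 of the e-companion. ∎

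Under overlap, $P$ can be the marginal distribution of $\xi$, so the draws can be training realizations. If each scenario loss is $\eta$-strongly convex, strong monotonicity gives $e_x^{\rm dec}\le e_x^{\rm KKT}/\eta$. Both results then also bound the decision error.

## 6. Conclusion

For smooth convex losses, the affine residual determines the accuracy of small shared supports, and larger supports remove it at the sharp rates in Eq. (2). These rates describe what a scenario model can represent. We do not improve the estimation term in the generalization bound of You et al., and we do not give an efficient algorithm for the optimal support. The best dependence of the constants on $d$ and $\Lambda$ remains open, as do the rates under bounded higher derivatives.

---

# E-Companion

## EC.1. Proofs and Auxiliary Results

The value of $C$ may change from line to line.

### EC.1.1. Standard facts

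**(F1)** For finite $S$, a map $F:S\to\mathbb R^D$, and $\varepsilon\ge0$, we have $\operatorname{dist}(0,\operatorname{conv}F(S))\le\varepsilon$ if and only if $\max_S\langle v,F\rangle\ge-\varepsilon$ for every unit $v$. This is the separation theorem.

**(F2)** The mean of a bounded random vector in $\mathbb R^D$ is a convex combination of at most $D+1$ of its values (Carathéodory; see Bayer and Teichmann 2006).

**(F3)** For $0<\delta\le\rho$, a subset of $\mathbb R^D$ of diameter at most $\rho$ splits into at most $C_D(\rho/\delta)^D$ parts of diameter at most $\delta$.

**(F4)** Fix a distribution on $\mathbb R^D$ and $\vartheta\in(0,1]$. With probability at least $3/4$, a sample of $\lceil C_D\vartheta^{-2}\rceil$ independent draws meets every open halfspace of probability at least $\vartheta$ (Vapnik and Chervonenkis 1971; see Haussler and Welzl 1987 for a sharper bound). After choosing a basis, this applies to the sets $\{f>\rho\}$, where $\rho>0$ and $f$ ranges over a $D$-dimensional space of functions.

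### EC.1.2. Counting shallow contexts

Let $A:=3/\eta_0$. For two contexts $x,x'$, the symbol $\Delta$ denotes the value at $x$ minus the value at $x'$.

**Lemma EC.1.** *We have $\|\Delta z\|\le\|\Delta w\|$, $\eta_0\|\Delta\nu\|\le\|\Delta w\|$, and*
$$
\sup_\xi\|F_x(\xi)-F_{x'}(\xi)\|\le A\|\Delta y\|,
\tag{EC.1}
$$
$$
\langle\mathbb E_{x'}F_x,\Delta w\rangle\ge\frac{\eta_0}{4}\|\Delta w\|^2-\|\Delta\theta\|\,\|\Delta w\|.
\tag{EC.2}
$$

*Proof.* Monotonicity of the normal cone gives $\langle\Delta\nu,\Delta z\rangle\ge0$. Hence $\|\Delta w\|^2\ge\|\Delta z\|^2+\eta_0^2\|\Delta\nu\|^2$, which gives the first two bounds. By Assumption 2, the left side of Eq. (EC.1) is at most $\|\Delta z\|+\|\Delta\theta\|+\|\Delta\nu\|\le A\|\Delta y\|$.

Let $g:=\nabla R_{x'}(z_x)-\nabla R_{x'}(z_{x'})$, so that $\|g\|\le\|\Delta z\|\le2$. Along the segment from $z_{x'}$ to $z_x$, the derivative of $R_{x'}$ with respect to arc length is nondecreasing. On the part within $\mathcal B_{x'}$, it increases by at least $\eta\min\{\|\Delta z\|,r_{\rm loc}\}\ge\eta_0\|\Delta z\|$. Thus $\langle g,\Delta z\rangle\ge\eta_0\|\Delta z\|^2$, and
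$$
\begin{aligned}
\langle g+\Delta\nu,\Delta w\rangle
&\ge\eta_0\big(\|\Delta z\|^2-\|\Delta z\|\|\Delta\nu\|+\|\Delta\nu\|^2\big)\\
&\ge\frac{\eta_0}4\big(\|\Delta z\|+\|\Delta\nu\|\big)^2\ge\frac{\eta_0}4\|\Delta w\|^2 .
\end{aligned}
$$
Finally, $\mathbb E_{x'}F_x$ is within $\|\Delta\theta\|$ of $\nabla R_{x'}(z_x)+\nu_x=g+\Delta\nu$. This proves Eq. (EC.2). ∎

**Lemma EC.2.** *For $0<\delta\le2a$, the set $\{x:h(x)\le\delta\}$ splits into at most $CN(a/\delta)^m$ groups of diameter at most $\delta$.*

*Proof.* *Step 1. A local count.* Consider a set of such contexts with diameter at most $\rho$, where $\rho\ge\delta$. We show that $C(\rho/\delta)^m$ groups suffice.

For each $x$, choose a unit $v_x$ with $\langle v_x,\mathbb E_{x'}F_x\rangle\le\delta$ for all $x'$. Fix a finite $\eta_0/(16A)$-net of the unit sphere, and classify $x$ by a nearest net point $\bar v$ to $v_x$. Within a class, project $y_x$ onto the $m$-dimensional space orthogonal to $(\bar v,0)$. By (F3), the class splits into $C(\rho/\delta)^m$ parts whose projections have diameter at most $\delta$.

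Take $x,x'$ in one part. After exchanging them if necessary, write
$$
\Delta y=s(\bar v,0)+y^\perp,\qquad s\ge0,\quad y^\perp\perp(\bar v,0),\quad\|y^\perp\|\le\delta .
$$
Suppose $s\ge\delta$. Then $s\le\|\Delta w\|\le\|\Delta y\|\le2s$ and $\|\Delta\theta\|\le\delta$. Put $f:=\mathbb E_{x'}F_x=\mathbb E_{x'}(F_x-F_{x'})$. Eq. (EC.1) gives $\|f\|\le2As$, so $\langle\bar v,f\rangle\le\delta+\eta_0s/8$. By Eq. (EC.2),
$$
\frac{\eta_0}4s^2-2s\delta\le\langle f,\Delta w\rangle\le s\delta+\frac{\eta_0}8s^2+2As\delta .
$$
Therefore $s\le8(3+2A)\delta/\eta_0$. Every part thus has diameter at most $C\delta$, and (F3) splits it into $C$ groups of diameter at most $\delta$.

*Step 2. Using the affine model.* If $r=d$, apply Step 1 with $\rho=6$. The count is $C\delta^{-m}=CN(a/\delta)^m$.

If $r<d$, split the contexts into $Ca^{-(r+q)}=CN$ classes on which $(\mu_x,\theta_x)$ varies by at most $a$. For $x,x'$ in one class, Assumption 3 gives
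$$
\|\mathbb E_{x'}F_x\|=\|(\mathbb E_{x'}-\mathbb E_x)\phi(z_x,\cdot\,;\theta_x)\|\le3a .
$$
Eq. (EC.2) then yields $\|\Delta w\|\le16a/\eta_0$. Apply Step 1 within each class with $\rho=17a/\eta_0$. ∎

### EC.1.3. Exact supports and decision errors

**Lemma EC.3.**

*(a) The support $S^\circ$ is exact whenever $h(x)\ge2a$. At every $x$, some $p$ on $S^\circ$ satisfies $\|\nabla\widehat R_{x,p}-\nabla R_x\|\le2a$ on $\mathcal Z_0$.*

*(b) For $0<\delta\le a$, some support of size at most $CN(a/\delta)^m$ is exact whenever $h(x)>\delta$.*

*Proof.* (a) Given $x'$, choose $p$ on $S^\circ$ with $\sum_\xi p_\xi u(\xi)=\mu_{x'}$. The affine terms cancel, so
$$
\Big\|\sum_\xi p_\xi\phi(z,\xi;\theta_x)-\mathbb E_{x'}\phi(z,\cdot\,;\theta_x)\Big\|\le2a\qquad(z\in\mathcal Z_0,\ x\in\mathcal X).
$$
The case $x'=x$ is the second claim, which is the argument of You et al. Taking $z=z_x$ and varying $x'$ gives $\max_{S^\circ}\langle v,F_x\rangle\ge h(x)-2a$ for every unit $v$. Now use (F1).

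(b) Consider each $t\in\{a,a/2,\ldots\}$ with $2t>\delta$. By Lemma EC.2 and (F3), the contexts with $t<h(x)\le2t$ split into $CN(a/t)^m$ groups of diameter at most $t/(A\sqrt d)$.

Choose one $x$ in each group. The support function of $\operatorname{conv}F_x(\Xi)$ is at least $h(x)>t$ on the unit sphere. A convex set and its closure have the same interior, so this hull contains the points $\pm t\mathbf e_1,\ldots,\pm t\mathbf e_d$. Represent each point by $d+1$ scenarios.

On these $2d(d+1)$ scenarios, $\max\langle v,F_x\rangle\ge t/\sqrt d$ for every unit $v$. By Eq. (EC.1) and (F1), they are exact throughout the group. Take their union over all groups and levels, together with $S^\circ$. Since $m\ge1$, the sizes form a geometric sum of order $N(a/\delta)^m$. ∎

Let $0<\varepsilon\le\varepsilon_0:=\eta r_{\rm loc}/4$. Say that $S$ *serves $x$ at accuracy $\varepsilon$* if it is exact at $x$, or if some $p$ on $S$ satisfies
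$$
\|\nabla\widehat R_{x,p}(z)-\nabla R_x(z)\|\le3\varepsilon
\qquad\text{for all }z\in\mathcal Z\text{ with }\|z-z_x\|\le4\varepsilon/\eta .
\tag{EC.3}
$$
The next lemma adapts the localization argument in the e-companion of You et al.

**Lemma EC.4.** *If $S$ serves $x$ at accuracy $\varepsilon$, then some probabilities on $S$ with at most $d+1$ nonzero entries make all three errors at most $9\varepsilon/\eta$.*

*Proof.* The exact case follows from (F2). Otherwise, take $p$ from Eq. (EC.3) and write $\widehat z:=\widehat z_{x,p}$. Let $z'$ be the point of $[z_x,\widehat z]$ at distance $s:=\min\{\|\widehat z-z_x\|,4\varepsilon/\eta\}$ from $z_x$.

Convexity and optimality of $\widehat z$ give $\langle\nabla\widehat R_{x,p}(z'),z'-z_x\rangle\le0$. Local curvature and optimality of $z_x$ give $\langle\nabla R_x(z'),z'-z_x\rangle\ge\eta s^2$. Hence $s\le3\varepsilon/\eta$, which forces $z'=\widehat z$. Moreover,
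$$
R_x(\widehat z)-R_x(z_x)\le\langle\nabla R_x(\widehat z),\widehat z-z_x\rangle\le3\varepsilon s\le9\varepsilon^2/\eta .
$$
By (F2), some $p'$ with at most $d+1$ nonzero entries has the same gradient at $\widehat z$ as $p$. Its unique minimizer is therefore also $\widehat z$. By Assumption 2, $e_x^{\rm KKT}(p')\le3\varepsilon+2s\le9\varepsilon/\eta$. ∎

### EC.1.4. A multiscale hitting lemma

The following lemma produces the gain under overlap without losing a logarithm.

**Lemma EC.5.** *Let $P$ be a distribution on $\Xi$, let $D\ge1$ be an integer, and let $0<\lambda\le1$ and $0<\tau\le\rho$. Let $\mathcal T$ be a family of bounded functions $X$ with*
$$
\mathbb E_P|X|=\tau,\qquad\mathbb E_PX_+\ge\lambda\tau .
$$
*For each $j\ge0$, let $\mathcal W_j$ be a finite collection of linear spaces of bounded functions, each of dimension at most $D$. Suppose that every $X\in\mathcal T$ is uniformly within $\rho_j:=2^{-j}\rho$ of a function in one of these spaces. Suppose also that $|\mathcal W_j|\le M2^{jD}$ for $j\ge1$.*

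*Then, for every real $k\ge1$, there is a set $S\subseteq\Xi$ that meets $\{X>0\}$ for all $X\in\mathcal T$ and satisfies*
$$
|S|\le C_{D,\lambda}\big(|\mathcal W_0|+k\rho/\tau+M2^{-k}\big).
$$

*Proof.* Constants in this proof depend only on $D$ and $\lambda$.

*Step 1. One envelope for each space.* For each $j$ and $W\in\mathcal W_j$, let
$$
V:=\{f\in W:\mathbb E_P(|f|-\rho_j)_+\le\tau\}.
$$
Modulo $P$-null functions, $V$ is a compact neighborhood of zero in $W$. Choose a basis $(f_i)$ of this quotient space from $V$, with maximal absolute determinant. By Cramer's rule, every $f\in V$ is almost surely a combination of the $f_i$ with coefficients in $[-1,1]$. Thus $g_W:=\sum_i(|f_i|-\rho_j)_+$ satisfies
$$
\mathbb E_Pg_W\le D\tau,\qquad|f|\le g_W+D\rho_j\quad\text{almost surely, for each }f\in V .
$$

Suppose $X\in\mathcal T$ is uniformly within $\rho_j$ of $f\in W$. Then $f\in V$, and $\{f>\rho_j\}\subseteq\{X>0\}$. Put $s_j:=(D+2)\rho_j$. Almost surely on $\{X>s_j\}$,
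$$
f>\rho_j\qquad\text{and}\qquad g_W\ge X-s_j+\rho_j .
\tag{EC.4}
$$

*Step 2. Assigning a level.* Since $s_{j-1}-s_j=s_j$, integrating the tail of $X$ gives
$$
\lambda\tau\le\mathbb E_P(X-s_0)_++\sum_{j\ge1}s_jP(X>s_j).
$$
Because $\sum_{j\ge1}1/(4j^2)<1/2$, one of the following holds:

(a) $\mathbb E_P(X-s_0)_+\ge\lambda\tau/2$;

(b) for some $j\ge1$, $P(X>s_j)\ge\alpha_j:=\lambda\tau/(4j^2s_j)$.

*Step 3. Case (a).* Let $f\in W\in\mathcal W_0$ approximate $X$. By Eq. (EC.4), the set $\{f>\rho_0\}$ has probability at least $\lambda/(2D)$ under the distribution proportional to $g_W\,dP$. By (F4), $C$ points meet all such sets for this $W$. Hence $C|\mathcal W_0|$ points handle case (a).

*Step 4. Case (b) for one space.* For $W\in\mathcal W_j$, let $U_W:=\{g_W>\rho_j\}$. Markov's inequality gives $P(U_W)\le D\tau/\rho_j$. Call a point set *good for $W$* if it meets each set $\{f>\rho_j\}$, $f\in W$, for which
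$$
P(\{f>\rho_j\}\cap U_W)\ge\alpha_j .
$$
By Eq. (EC.4), a point set that is good for every space at every level $j\ge1$ handles case (b).

There is nothing to meet unless $\alpha_j\le P(U_W)$, so assume this. Conditional on $U_W$, each set to be met has probability at least $\lambda/\{4j^2D(D+2)\}$. By (F4), some number $t_j\le Cj^4$ of draws from $P(\cdot\mid U_W)$ is good with probability at least $3/4$. In particular, a good set of at most $t_j$ points exists.

In an independent sequence from $P$, the expected wait for $t_j$ visits to $U_W$ is at most $t_j/\alpha_j$. By Markov's inequality and a union bound, a batch of
$$
n_j:=\lceil4t_j/\alpha_j\rceil\le C_1j^62^{-j}\rho/\tau
$$
draws from $P$ is good for $W$ with probability at least $1/2$.

*Step 5. Sampling and repair.* Choose $C_2$ such that $C_22^j/(C_1j^6)\ge(D+1)j+2$ for all $j\ge1$. Draw $\lceil C_2k\rho/\tau\rceil$ points from $P$. The number of disjoint batches of length $n_j$ in this sample is at least
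$$
k\{(D+1)j+2\}-1\ge k+(D+1)j .
$$
The sample therefore fails for a given $W\in\mathcal W_j$ with probability at most $2^{-k-(D+1)j}$.

For each failure, add a good set of at most $t_j$ points. The expected number of added points is at most
$$
\sum_{j\ge1}M2^{jD}\cdot Cj^4\cdot2^{-k-(D+1)j}\le CM2^{-k}.
$$
Some outcome attains this bound. Combine it with the points from Step 3. ∎

### EC.1.5. Proof of Theorem 1(i)

We first prove the following claim. There is an integer constant $C_0$ such that, for every $K\ge1$ with $\varepsilon:=\varepsilon_K\le\varepsilon_0$, a support of size at most $C_0K$ serves all contexts at accuracy $\varepsilon$. We use the identity
$$
N(a/\delta_K)^m=\max\{K,N\}.
\tag{EC.5}
$$

*Step 1. Reduction to finitely many gradients.* Fix a 1-net $o_1,\ldots,o_T$ within the ball of radius $4/\eta$ in $\mathbb R^d$, with $T\le C$. Let $\Pi$ be the projection onto $\mathcal Z$, and define
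$$
\Phi_x(\xi):=\big(\phi(\Pi(z_x+\varepsilon o_i),\xi;\theta_x)\big)_{i\le T}\in\mathbb R^{dT},\qquad
X_{x,v}:=\langle v,\Phi_x-\mathbb E_x\Phi_x\rangle .
$$
Because $\Pi$ is nonexpansive, the points $\Pi(z_x+\varepsilon o_i)$ lie in the neighborhood in Eq. (EC.3) and form an $\varepsilon$-net of it. The gradient difference in that equation is 2-Lipschitz. By (F1), $S$ therefore serves $x$ if
$$
\max_SX_{x,v}\ge-\varepsilon\qquad\text{for all unit }v .
\tag{EC.6}
$$
Lemma EC.1 also gives
$$
\sup_\xi\|\Phi_x(\xi)-\Phi_{x'}(\xi)\|\le2\sqrt T\,\|\Delta y\|.
\tag{EC.7}
$$

*Step 2. The general setting.* If $K\le N$, then $\varepsilon=a$, and $S^\circ$ suffices by Lemma EC.3(a).

Let $K>N$. By Lemma EC.3(b) and Eq. (EC.5), $CK$ scenarios are exact whenever $h(x)>\varepsilon$. By Lemma EC.2, the other contexts form $CK$ groups of diameter at most $\varepsilon$.

Each block of $\mathbb E_x\Phi_x$ is within $4\varepsilon/\eta$ of $-\nu_x$, and $\nu_x$ varies by at most $\varepsilon/\eta_0$ on a group. Hence $(y_x,\mathbb E_x\Phi_x)$ varies by at most $C\varepsilon$ on a group. By (F3) and Eq. (EC.7), each group splits into $C$ subgroups on which the functions $\Phi_x-\mathbb E_x\Phi_x$ differ uniformly by at most $\varepsilon$.

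For one $x$ in each subgroup, add $dT+1$ scenarios representing $\mathbb E_x\Phi_x$, using (F2). Then Eq. (EC.6) holds throughout the subgroup. The total size is at most $CK$.

*Step 3. Approximating spaces under overlap.* Let $k:=\log_2(2+N/K)>1$. If $k\ge K$, then $\varepsilon=\delta_K$ and Step 2 applies. Assume $k<K$, so that $\varepsilon=\delta_Kk/K$.

Start with $S^\circ$ if $K\le N$, and with the support of Lemma EC.3(b) for $\delta=\delta_K$ otherwise. This uses at most $CK$ scenarios and is exact outside $\mathcal X':=\{x:h(x)\le2\delta_K\}$.

Put $\rho:=4\sqrt T\,\delta_K$ and $D:=\max\{dT+1,d+q\}$. For each $j\ge0$, Lemma EC.2 and (F3) split $\mathcal X'$ into at most $M2^{jD}$ groups of diameter at most $2^{1-j}\delta_K$, where $M:=C\max\{K,N\}$. For one $x'$ in each group, put in $\mathcal W_j$ the span of the constants and the coordinates of $\Phi_{x'}$. By Eq. (EC.7), each $X_{x,v}$ with $x\in\mathcal X'$ and $\|v\|\le1$ is uniformly within $2^{-j}\rho$ of a function in one of these spaces.

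If $K\le N$, replace $\mathcal W_0$ by the single space $\operatorname{span}\{1,u_1,\ldots,u_r\}$. By Assumption 3, its approximation error is at most $\sqrt T a\le\rho$. In both cases $|\mathcal W_0|\le CK$.

*Step 4. Functions that are mostly negative.* Fix a context $x_0$, and let $P:=P_{x_0}$. Every $X=X_{x,v}$ has $\mathbb E_xX=0$, so overlap gives
$$
\mathbb E_PX_+\ge\frac{\mathbb E_xX_+}{\Lambda}=\frac{\mathbb E_x|X|}{2\Lambda}\ge\frac{\mathbb E_P|X|}{2\Lambda^2}.
$$
Consider those $X_{x,v}$, with $x\in\mathcal X'$ and $\|v\|=1$, for which $P(X<-\varepsilon/2)>1/2$. They satisfy $\mathbb E_P|X|>\tau:=\varepsilon/4$. Shrink each $v$ until $\mathbb E_P|X|=\tau$, which preserves signs and keeps $\|v\|\le1$.

Lemma EC.5 applies with $\lambda=1/(2\Lambda^2)$. It gives a set on which each of these functions takes a positive value. This set has size at most $CK$, because
$$
k\rho/\tau=16\sqrt T\,K,\qquad\max\{K,N\}\,2^{-k}\le K .
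$$

*Step 5. The remaining functions.* All other $X_{x,v}$ with $x\in\mathcal X'$ and $\|v\|=1$ satisfy $P(X\ge-\varepsilon/2)\ge1/2$. In the uniform norm, $X_{x,v}$ is $C$-Lipschitz in the bounded vector $(y_x,\mathbb E_x\Phi_x,v)$. This family therefore has an $\varepsilon/2$-net of at most $(2/\varepsilon)^C$ of its own members.

By a union bound, some sample of $C\log_2(2/\varepsilon)$ points meets $\{X\ge-\varepsilon/2\}$ for every member of the net. On this sample, every function in the family has maximum at least $-\varepsilon$.

To bound the sample size, note that $\varepsilon\ge a/K^2$. Also $a\ge1/N$, because $\min\{r,d-1\}+q\ge1$, and $N\le K2^k\le K2^K$. Hence $1/\varepsilon\le K^32^K$, and the sample has at most $CK$ points. Steps 4 and 5 establish Eq. (EC.6) on $\mathcal X'$, which proves the claim.

*Step 6. Meeting the budget.* Eq. (2) gives $\varepsilon_{K'}\le(K/K')^3\varepsilon_K$ for $1\le K'\le K$. If $K\ge C_0$, apply the claim with $K':=\lfloor K/C_0\rfloor\ge K/(2C_0)$. If $r+1\le K<C_0$, use $S^\circ$, whose accuracy is $a=\varepsilon_1\le C_0^3\varepsilon_K$.

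In both cases, the accuracy is at most $(2C_0)^3\varepsilon_K$. With $C$ large enough, the hypothesis $C\varepsilon_K\le1$ makes this at most $\varepsilon_0$. Lemma EC.4 completes the proof. ∎

### EC.1.6. Proof of Theorem 1(ii)

*Step 1. A family of losses.* Let $r':=\min\{r,d-1\}$ and $\mathcal Z:=\mathbb R^d$. Write $z=(\bar z,t)\in\mathbb R^{d-1}\times\mathbb R$ and
$$
\xi=(\omega,\zeta)\in\Xi:=[-1,1]^{d-1}\times[0,1].
$$
Let $G$ be the diagonal matrix of order $d-1$ whose first $r'$ entries are $d^{-1/2}$ and whose other entries are $ad^{-1/2}$. Fix $0<\kappa\le1/\{2(d+q)\}$. Under overlap, also require $\{(1+\kappa)/(1-\kappa)\}^d\le\Lambda$.

For $0<\delta\le a$, choose *sites*
$$
s=(G\omega_s,0,\theta_s)\in\mathbb R^{d+q},\qquad(\omega_s,\theta_s)\in[-\kappa,\kappa]^m,
$$
at mutual distances at least $2\delta$. With $c_1:=(\kappa/\sqrt d)^m$, a grid provides at least
$$
c_1a^{d-1-r'}\delta^{-m}=c_1N(a/\delta)^m
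\tag{EC.8}
$$
sites.

Fix a smooth function $\psi$ supported in the open unit ball of $\mathbb R^{d+q}$, with $\psi(\bar z,t,\theta)=t$ on the ball of radius $1/2$. Fix $0<\gamma\le1/8$ such that $\gamma\|\nabla\psi\|\le1/8$ and $\gamma\|\nabla^2\psi\|_{\rm op}\le1/8$ everywhere.

A *pattern* is a map from the sites to $[-1,1]$. Given finitely many patterns $\sigma_i$, choose smooth functions $\chi_i:[0,1]\to[0,1]$ with disjoint supports, and points $\zeta_i$ with $\chi_i(\zeta_i)=1$. Define
$$
\ell(z,\xi;\theta):=\frac18\|z-(G\omega,0)\|^2+\gamma\delta^2\sum_i\chi_i(\zeta)\sum_s\sigma_i(s)\,\psi\Big(\frac{(z,\theta)-s}{\delta}\Big).
\tag{EC.9}
$$
Every point of $\Xi$ activates at most one pattern.

*Step 2. Checking the assumptions.* Consider any contexts for which $\theta_x$ and $\mathbb E_x\omega$ have all coordinates in $[-\kappa,\kappa]$. The bumps have disjoint supports. The second term of Eq. (EC.9) therefore has gradient norm at most $\delta/8$ and Hessian norm at most $1/8$ in $(z,\theta)$.

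It follows that $\ell$ is $1/8$-strongly convex in $z$ and that the Lipschitz bound of Assumption 2 holds globally. The optimality condition gives $\|z_x\|\le\kappa+\delta/2\le1$. Hence $\|\phi\|\le3/4+1/8$ on $\mathcal Z_0$.

Take $u:=d^{-1/2}(\omega_1,\ldots,\omega_{r'})$, with a zero appended if $r=d$. The residual is at most $a/4+\delta/8\le a$. The simplex with vertices $-\kappa\mathbf 1$ and $-\kappa\mathbf 1+2r'\kappa\mathbf e_i$ contains $[-\kappa,\kappa]^{r'}$ and lies in $[-1,1]^{r'}$, so it supplies $S^\circ$. Thus Assumptions 1–3 hold.

The problem is unconstrained, so smoothness and strong convexity give
$$
e_x^{\rm dec}\ge e_x^{\rm KKT},\qquad e_x^{\rm risk}\ge e_x^{\rm dec}/4 .
$$
It remains to bound the KKT error from below.

*Step 3. Patterns that cannot be covered.* Let
$$
k:=\log_2(2+N/K),\qquad b:=\min\{K,\max\{1,\lfloor k/2\rfloor\}\},\qquad B:=\lceil K/b\rceil .
$$
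Take $B$ disjoint blocks of $2b$ pattern indices. Assign one site to each $b$-element subset of each block. Set $\sigma_i(s)=1$ if $i$ belongs to the subset assigned to $s$, and $\sigma_i(s)=0$ otherwise.

The number of sites required is
$$
B\binom{2b}{b}\le K4^b\le2K2^k\le6\max\{K,N\}.
$$
By Eqs. (EC.5) and (EC.8), the choice $\delta:=(c_1/6)^{1/m}\delta_K$ provides enough sites.

Any $K$ scenarios activate at most $K\le bB$ patterns. Some block therefore has at least $b$ inactive indices. Consequently, there is a site at which all activated patterns vanish.

*Step 4. The conditional distributions.* Use the sites as contexts, with cost parameters $\theta_s$. Under $P_s$, the coordinates of $\omega$ are independent signs with mean vector $\omega_s$. Independently, $\zeta=\zeta_I$ for a random index $I$. Let $\pi:=\mathbb E_s\sigma_I(s)$.

In the general setting, let $I$ be a fixed index with $\sigma_I(s)=1$, so that $\pi=1$. In the overlap setting, let $I$ be uniform on all $2bB$ indices. The choice of $\kappa$ gives $\Lambda$-overlap, and
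$$
\pi=\frac{b}{2bB}\ge\frac b{4K}\ge\frac1{16}\min\{1,k/K\}.
$$

When $(z,\theta_s)$ is within $\delta/2$ of $s$, the population gradient is
$$
\nabla R_s(z)=\big((\bar z-G\omega_s)/4,\ t/4+\gamma\delta\pi\big).
$$
Since $4\gamma\delta\pi\le\delta/2$, it follows that $z_s=(G\omega_s,-4\gamma\delta\pi)$.

Now take the site found in Step 3. Every scenario in the support has last gradient coordinate $-\gamma\delta\pi$ at $z_s$. For all $p$, therefore,
$$
e_s^{\rm KKT}(p)\ge\gamma\delta\pi\ge c\varepsilon_K .
$$

*Step 5. The case $K\le r$.* Use $\Xi=[-1,1]^r$ and $\ell=\frac18\|z-d^{-1/2}(\omega,0)\|^2$, padding with $d-r$ zeros. Let the contexts be the vectors in $[-\kappa,\kappa]^r$, used as means of independent signs. The verification in Step 2 applies, now with zero residual.

Any $r$ scenarios lie in an affine hyperplane of $\mathbb R^r$. Some context is at distance at least $\kappa$ from this hyperplane. Its KKT error is at least $\kappa/(4\sqrt d)$ for every $p$. ∎

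### EC.1.7. Proof of Proposition 1

Use Eq. (EC.9) with $J$ sites, and let $\omega=0$ almost surely. By Eq. (EC.8), we can take $\delta=c\,\delta_J$ and require $\kappa,\delta\le r_{\rm loc}/2$. Then $\|z_x\|\le\delta/2$, so every site lies in $\mathcal B_x$.

Collect the last gradient coordinate at the $J$ sites and divide by $\gamma\delta$. For the population, the resulting vector is the mean pattern. For a fitted model, it is a nonnegative combination $\bar\sigma$ of at most $K$ activated patterns, with total weight at most one.

For the first claim, take $J:=\lceil8\ln(2K)\rceil$ and all patterns in $\{-1,1\}^J$. Use one context for each pattern, with $\zeta$ fixed at that pattern. By Hoeffding's inequality, a uniform sign vector has inner product greater than $J/2$ with a given pattern with probability at most $e^{-J/8}\le1/(2K)$. Some pattern $\sigma$ therefore has inner product at most $J/2$ with every activated pattern. For all probabilities, $\langle\sigma,\sigma-\bar\sigma\rangle\ge J/2$. Some coordinate of $\sigma-\bar\sigma$ thus has magnitude at least $1/2$.

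For the second claim, let $J\in[2K,4K)$ be a power of two. Take the rows of a Hadamard matrix of order $J$ as patterns, and one context with the uniform distribution on them. At least $J/2$ patterns are inactive. By orthogonality, the squared distance from $\bar\sigma$ to the mean pattern is at least $J\cdot(J/2)\cdot J^{-2}=1/2$. Some coordinate therefore differs by at least $(2J)^{-1/2}$. Finally, $\delta_J\ge\delta_K/4$. ∎

### EC.1.8. Proof of Corollary 1

Write $\varepsilon:=C\varepsilon_K$ for the bound in Theorem 1(i). By uniform continuity, choose $t>0$ such that $\|x-x'\|\le2t$ implies $\sup_\xi\|F_x-F_{x'}\|\le\varepsilon/2$. Take a $t$-net $x_1,\ldots,x_B$ of $\mathcal X$, and let $p^{(b)}$ be the probabilities that the theorem gives at $x_b$.

List each pair $(b,\xi)$ with $p^{(b)}_\xi>0$, and give it the affine logit
$$
\ln p^{(b)}_\xi+\Gamma\big(2\langle x_b,x\rangle-\|x_b\|^2\big).
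$$
The softmax distribution is a mixture of the $p^{(b)}$ with weights proportional to $e^{-\Gamma\|x-x_b\|^2}$. Indices with $\|x-x_b\|>2t$ have total weight at most $Be^{-3\Gamma t^2}$.

The KKT error is convex in $p$, and $\|F_x\|\le2$. The error of the mixture is therefore at most $3\varepsilon/2+2Be^{-3\Gamma t^2}$, which is at most $2\varepsilon$ for large $\Gamma$. ∎

### EC.1.9. Proof of Proposition 2

Consider $X=\langle v,F_x\rangle$ with $\|v\|=1$. Every $u(\xi)$ lies in $\operatorname{conv}u(S^\circ)$, so Assumption 3 gives $\max_{S^\circ}X\ge\sup_\Xi X-2a$. By (F1), we need only consider functions with $X\le2a$.

For these functions, $\mathbb E_xX=0$ implies
$$
P_x(X\ge-\varepsilon/2)\ge\frac{\varepsilon}{4a+\varepsilon}\ge\frac{\varepsilon}{5a}.
$$
If also $\mathbb E_x|X|\ge2\varepsilon$, then $\varepsilon\le\mathbb E_xX_+\le\varepsilon/2+2aP_x(X\ge\varepsilon/2)$. In that case,
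$$
P_x(X\ge\varepsilon/2)\ge\frac{\varepsilon}{4a}.
$$
Each of these events has $P$-probability at least $\varepsilon/(5a\Lambda)$.

Partition each of the four unit balls containing $z_x$, $\nu_x$, $\theta_x$, and $v$ into sets of diameter at most $\varepsilon/10$. The usual volume bound gives at most $(41/\varepsilon)^{3d+q}$ classes of functions. Within a class,
$$
\sup_\xi|X-X'|\le\|\Delta z\|+\|\Delta\nu\|+\|\Delta\theta\|+2\|v-v'\|\le\varepsilon/2 .
$$

In each class, select one function with $X\le2a$, if there is one, together with its event $\{X\ge-\varepsilon/2\}$. Also select one that additionally has $\mathbb E_x|X|\ge2\varepsilon$, if there is one, together with its event $\{X\ge\varepsilon/2\}$. The sample misses some selected event with probability at most
$$
2(41/\varepsilon)^{3d+q}\exp\{-n\varepsilon/(5a\Lambda)\}\le\alpha .
$$
Otherwise, $\max_SX\ge-\varepsilon$ for every $X$, and $\max_SX\ge0$ whenever $\mathbb E_x|X|\ge2\varepsilon$. Both conclusions follow from (F1). ∎
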